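# The Price of Convexity in Edge-Sign Inference on Random Balanced Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden signs in a social network can be inferred by penalizing implausible triangles. The resulting problem is NP-hard, so a convex relaxation is solved instead. We determine how much labeled evidence this substitution costs when the signs are perfectly balanced, no text is available, and the network is $G(n,p)$ with $p=n^{-\alpha}$, $1/3<\alpha<1/2$. Exact inference needs $n-1$ labels. The hinge-loss relaxation needs $\Theta(p^{-3})$, even if they are chosen optimally. Sum-of-squares relaxations of the triangle constraints determine almost no signs while the degree and the number of labels are both $o(p^{-3}/\log n)$, whereas degree $O(p^{-3})$ brings the requirement down to $n-1$. With random labels, the hinge-loss relaxation and every degree from $6$ to $o(p^{-3}/\log n)$ share one sharp threshold, at evidence ratio $1/(4np^2)$. We also locate, up to a constant factor, the threshold for a spanning tree to weakly triangle-saturate a random graph.

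## 1 Introduction

Opinions that people hold of each other are interdependent, so a few known opinions can reveal many unknown ones. West, Paskov, Leskovec and Potts (2014) exploit this in TRIANGLE BALANCE, which assigns signs to edges so as to fit both a text classifier and a theory of triangles. They prove the problem NP-hard and replace it by a hinge-loss Markov random field. In the application they propose, an analyst annotates a small part of a network and the relaxation supplies the rest.

This raises two questions. How much more annotation does the relaxation require than the problem it replaces? And would a stronger relaxation require less?

We answer both in an idealization of their Congress experiment, where nearly balanced cliques are thinned by random edge sampling. For a balanced network $G(n,p)$ with $p=n^{-\alpha}$, $1/3<\alpha<1/2$, and without text, recovering all signs takes the following evidence.

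| Method | Number of optimally chosen labels | Threshold ratio of random labels |
|---|---|---|
| Hinge-loss relaxation | $\Theta(p^{-3})$ | $1/(4np^2)$ |
| Sum-of-squares, degree $6\le k=o(p^{-3}/\log n)$ | $O(p^{-3})$ suffice, $o(p^{-3}/\log n)$ do not | $1/(4np^2)$ |
| Sum-of-squares of degree $Cp^{-3}$, or exact inference | $n-1$ | $(\ln n)/(np)$ |

The relaxation thus loses a polynomial factor. Yet with random labels, no sum-of-squares relaxation improves on its threshold by even a constant until the degree far exceeds the number of people in the network.

All our lower bounds rest on one count of the ways in which signs can be derived (Sec. 3). We apply it to chosen evidence (Sec. 4) and to random evidence (Sec. 5).

## 2 Background and related work

### 2.1 Signed-network inference

Bach et al. (2013) predict signs from triangles with hinge-loss Markov random fields, and West et al. (2014) add text. The latter observe that their model is most certain about an edge when the other two edges of a triangle are known. They also find that it behaves like the text classifier when evidence is scarce. Lemma 1 and Corollary 1 make these observations precise in our setting.

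Exact inference is governed by a theorem of DeMarco, Hamm and Kahn (2013): if $p\ge(1+\varepsilon)\sqrt{3\ln n/(2n)}$, then with high probability the triangles of $G(n,p)$ span its cycle space over $\mathbb F_2$.

### 2.2 Triangle closure in random graphs

The least number of edges that generate a graph $G$ by repeated completion of triangles is its *weak saturation number* $\mathrm{wsat}(G,K_3)$. Korándi and Sudakov (2017) asked for which $p$ it equals $n-1$ in $G(n,p)$. Cohen Antonir et al. (2025) proved equality for $p\ge(1+\varepsilon)n^{-1/3}$ and excluded it for $p\le n^{-1/3-\varepsilon}$. By counting activation diagrams, which are related to our derivations, they found the threshold up to a constant for trees of diameter at most $n^{1/18-\varepsilon}$. Theorem 1 removes the restriction on the diameter and gives the order of $\mathrm{wsat}$ below the threshold.

The constant $1/4$, which comes from the Catalan numbers, also governs the related processes of Korándi, Peled and Sudakov (2016) and Morrison and Noel (2021), where triangles are retained independently. The main content of Theorem 3 is that far stronger inference does not lower it.

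### 2.3 Sum-of-squares and filling area

We use the reduction of sum-of-squares degree to derivation width due to Grigoriev (2001) and Schoenebeck (2008), and the subadditivity argument of Ben-Sasson and Wigderson (2001). Dinur et al. (2021) applied these to parity constraints on triangles, measuring progress by filling area as we do. They obtained degree $\Omega(\sqrt{\log n})$ on Ramanujan complexes. Hopkins and Lin (2022) obtained linear degree on specially constructed chain complexes.

Dotterrer, Guth and Kahle (2018) estimate filling areas in complexes with independent triangles by counting surfaces. In a random graph, triangles that share edges are dependent, so we need a different count.

## 3 Model

### 3.1 Problem formulation

**Notation.** The network is $G=(V,E)\sim G(n,p)$, and *whp* means with probability tending to one. The true signs $\sigma\in\{\pm1\}^E$ are *balanced*: $\sigma_{ij}=\tau_i\tau_j$ for an arbitrary $\tau\in\{\pm1\}^V$. They are revealed on a set $A\subseteq E$ of *labeled* edges. We regard triangles as edge sets and write $+$ for symmetric difference. The *norm* $\|H\|$ of an edge set is the largest eigenvalue of its adjacency matrix, so $|H|\le n\|H\|/2$.

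**Hinge-loss relaxation.** In $\pm1$ coordinates, the relaxed objective of West et al. (their Eq. 7) is

$$\sum_{e}\big[\lambda_1(y_e-q_e)_++\lambda_0(q_e-y_e)_+\big]+\sum_{t}\sum_{z\in\{\pm1\}^3}d(z)\,(z\cdot y_t-1)_+ .\tag{1}$$

It is minimized over $y\in[-1,1]^E$ with $y=\sigma$ on $A$. Here $t$ ranges over triangles, $q_e\in[-1,1]$ is the text prediction, and $d\ge0$.

Except in Corollary 1, we omit the text term and take $d(z)>0$ exactly when $z_1z_2z_3=-1$. The relaxation *determines* $e$ if every minimizer has $y_e=\sigma_e$. Exact inference restricts $y$ to $\{\pm1\}^E$.

**Sum-of-squares relaxations.** Write $y_S=\prod_{e\in S}y_e$. A *pseudo-expectation of degree $k\ge3$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $k$, taken modulo $y_e^2=1$, such that:

- $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}f^2\ge0$ when $\deg f\le k/2$;
- $\tilde{\mathbb E}[(y_S-\sigma_S)f]=0$ when $S$ is a triangle or a single labeled edge and $\deg f\le k-|S|$.

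Degree $k$ *determines* $e$ if every such functional has $\tilde{\mathbb E}y_e=\sigma_e$.

### 3.2 What the relaxations determine

The *closure* $\mathrm{cl}(A)$ is obtained from $A$ by repeatedly adding the third edge of a triangle of $G$ whose other two edges are present. Let $\mathcal D_k(A)$ be the smallest family of edge sets that contains $\emptyset$, the triangles and the labeled singletons, and contains $S+S'$ whenever it contains $S$ and $S'$ and $|S+S'|\le k$. Put $\mathrm{cl}_k(A)=\{e:\{e\}\in\mathcal D_k(A)\}$. Then $\mathrm{cl}(A)\subseteq\mathrm{cl}_3(A)$.

**Lemma 1.**
(a) *The hinge-loss relaxation determines exactly $\mathrm{cl}(A)$.*
(b) *Some pseudo-expectation of degree $k$ has $\tilde{\mathbb E}y_e=0$ for all $e\notin\mathrm{cl}_k(A)$. Degree $2k$ determines all of $\mathrm{cl}_k(A)$.*

*Proof.* Substituting $\sigma_ey_e$ for $y_e$, we may assume $\sigma\equiv1$.

(a) At zero cost, two coordinates of a triangle equal to $1$ force the third. Conversely, every triangle has $0$, $1$ or $3$ edges in the closure, so the indicator vector of the closure has zero cost.

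(b) This is the Grigoriev–Schoenebeck argument. Let $\tilde{\mathbb E}y_S$ be $1$ if $S\in\mathcal D_k(A)$ and $0$ otherwise. The linear constraints hold. On sets of size at most $k/2$, the relation $S+S'\in\mathcal D_k(A)$ is an equivalence. The moment matrix therefore consists of all-ones blocks and is positive semidefinite.

In degree $2k$, if $\tilde{\mathbb E}y_S=1$ and $|S|\le k$, then $\tilde{\mathbb E}(y_S-1)^2=0$. Cauchy–Schwarz gives $\tilde{\mathbb E}y_{S+S'}=\tilde{\mathbb E}y_{S'}$ for $|S'|\le k$. Induction finishes the proof. ∎

### 3.3 Evidence requirements

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for $n^{-1/2}\le p\le n^{-1/4}$.*

(a) *If $n\le a\le cp^{-3}$, then whp every $A\subseteq E$ with $|A|\le a$ has $\|\mathrm{cl}(A)\|\le C\sqrt{ap}$, and hence $|\mathrm{cl}(A)|\le Cn\sqrt{ap}$.*

(b) *Whp some $A$ with $|A|\le n+Cp^{-3}$ has $\mathrm{cl}(A)=E$.*

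For small $c$, the bound in (a) is below $|E|\sim n^2p/2$. Since a generating set must also connect $V$, throughout this range we have whp

$$\mathrm{wsat}(G,K_3)=\Theta(n+p^{-3}).$$

With the upper bound of Cohen Antonir et al., the case $a=n$ shows that the threshold for $\mathrm{wsat}(G,K_3)=n-1$ is $\Theta(n^{-1/3})$.

In the next three statements, $p=n^{-\alpha}$ for a fixed $\alpha\in(1/3,1/2)$.

**Theorem 2 (chosen evidence).**

(a) *Let $a,k=o(p^{-3}/\log n)$. Whp, for every $A$ with $|A|\le a$, some pseudo-expectation of degree $k$ has $\tilde{\mathbb E}y_e=0$ on all but $o(n/p)=o(|E|)$ edges.*

(b) *For an absolute constant $C$, whp degree $Cp^{-3}$ determines all edges from every $A$ that contains a spanning tree.*

No method succeeds without a spanning tree, since $\tau$ can be negated on one component of $(V,A)$.

**Theorem 3 (random evidence).** *Label each edge independently with probability $\rho=\gamma/(np^2)$, where $\gamma>0$ is fixed.*

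(a) *If $\gamma<1/4$ and $k=o(p^{-3}/\log n)$, then whp some pseudo-expectation of degree $k$ has $\tilde{\mathbb E}y_e=0$ on all but $O(n/p)$ edges, and the hinge-loss relaxation determines only $O(n/p)$ edges.*

(b) *If $\gamma>1/4$, then whp the hinge-loss relaxation and every degree $k\ge6$ determine all edges.*

Weak text does not help the hinge-loss relaxation use the network.

**Corollary 1.** *Let $a=o(p^{-3})$. Whp the following holds for all $\lambda_0,\lambda_1>0$, all $d\ge0$, and all labels and text predictions. If at most $a$ edges are labeled or have $|q_e|>1/3$, then every minimizer of (1) has $y_e=q_e$ on all but $o(|E|)$ edges. This remains true if the triangle hinges are squared.*

### 3.4 Counting derivations

Let $Y$ be a set of $T\ge1$ triangles. The *degree* of an edge is the number of triangles of $Y$ that contain it. The edges of $Y$ are those of positive degree, and those of degree one are *free*. The boundary $\partial Y$ is the set of edges of odd degree. We call $Y$ *independent* if no nonempty subset has empty boundary. We call it *collapsible* if every nonempty subset has a free edge of its own.

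Removing triangles through free edges and reversing the order, we can list a collapsible set so that each triangle has an edge, its *child*, lying in no earlier triangle. The other two edges are the *parents*, and they meet at the *apex*. A *derivation* is a collapsible set together with such a choice of children; the order is not part of the data. Edges that are not children are *seeds*, and free children are *sinks*.

A derivation with $s$ seeds has $T+s$ edges. If $b$ of them are free, then

$$\nu:=\sum_e(\deg e-2)_+=T-2s+b .$$

Let $s_2$ be the number of non-free seeds and $b_2$ the number of sinks, so that $s_2-b_2=s-b$. The *irregularity* is $\nu+s_2+b_2$. It is at most $3T$.

**Lemma 2.** *For every $\varepsilon>0$ there is a $K$ with the following property. Let $u$ be a positive unit vector on $N$ vertices. Summing over the derivations $D$ on these vertices with parameters $T,s,b$, irregularity at most $\xi$ and norm at most $\Lambda$, we have*

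$$\sum_D p^{T+s}\prod_{ij\text{ free}}u_iu_j\;\le\;(4+\varepsilon)^TK^{N+\xi}\,(p\Lambda)^\nu\,(Tp^3)^s\,(pT)^{-b}.\tag{2}$$

The proof is in Appendix A. Note that $p^{T+s}$ is the probability that $D$ lies in $G$. Outside Sec. 5 we only use that the prefactor is at most $K^{N+T}$. From now on, $K$ denotes a constant that may grow from line to line. A factor $K^T$ absorbs summation over $s$ and $b$.

We also need the heavy-pair estimate of Kahn and Szemerédi (Friedman, Kahn and Szemerédi, 1989). For its use with independent edges, see Lei and Rinaldo (2015, proof of Theorem 5.2), and for a general form, Cook, Goldstein and Johnson (2018, Sec. 6).

**Fact.** *There is an absolute constant $C_0$ such that, if $p\ge m^{-1/2}$, then whp every unit vector $x\ge0$ satisfies $\sum x_ix_j\le C_0\sqrt{mp}$, where the sum is over the edges $ij$ of $G(m,p)$ with $x_ix_j>2\sqrt{p/m}$.*

For any given $m\ge n$ this applies to $G$, viewed as a subgraph of $G(m,p)$. In particular, whp every set of at most $m$ edges of $G$ has norm at most $(4+2C_0)\sqrt{mp}$.

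**Lemma 3.** *Let $p\ge n^{-1/2}$ and $n\le M=o(p^{-3})$. Put $\Lambda=(4+2C_0)\sqrt{6Mp}$ and $\delta=p\Lambda$, so that $\delta\to0$ and $2Mp^3\le\delta^2$. Whp every independent set of at most $2M$ triangles of $G$ is collapsible and has norm at most $\Lambda$.*

*Proof.* The norm bound was just noted. An independent set that is not collapsible contains a minimal nonempty subset $Y$ without free edges. Its graph is connected, with $N$ vertices, say. Deleting one triangle leaves a collapsible set with the same edges. This gives a derivation with $T=|Y|-1$ and $b\le3$.

Independence yields two inequalities. First, the $T+1$ triangles are independent in a cycle space of dimension $T+s-N+1$, so $N\le s$. Second, $\partial Y$ is a nonempty graph with even vertex degrees, so at least three edges of $Y$ have degree at least three. Thus $3(T+1)\ge2(T+s)+3$, that is, $T\ge2s$.

Apply (2) on each $N$-subset of $V$, with $u\equiv N^{-1/2}$ and norm bound $\min(\Lambda,3T)$. Since $\nu=(T-2s)+b$, the expected number of these derivations is at most

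$$\binom nN K^T(3N)^3\,\delta^{T-2s}(Tp^3)^s .$$

Now $\binom nNT^s\le n^NT^{s-N}\,T^N/N!\le(2M)^se^T$. The expectation is therefore at most $(K\delta)^T$. The sum over all parameters tends to zero. ∎

## 4 Chosen evidence

### 4.1 The hinge-loss relaxation

A union bound over label sets would lose a logarithm. Instead, we mark random edges of a large closure and prune its derivation until all free edges are marked.

**Proof of Theorem 1(a).** Put $\Lambda=(3C_0+24)\sqrt{ap}$, $\theta=2\sqrt{a/p}$ and $\kappa=\sqrt{ap^3}$.

For a unit vector $x\ge0$, let $u(x)$ be the normalization of the vector with entries $(\lfloor\sqrt n\,x_v\rfloor+1)/\sqrt n$. That vector has length at most $2$, so $u(x)\ge x/2$. Its numerators are positive integers with sum at most $2n$, so at most $4^n$ vectors $u$ arise. For each of them let

$$Z_u=\sum_D\prod_{ij\text{ free}}\theta u_iu_j,$$

where $D$ ranges over the derivations in $G$ with $T\ge a$, $s\le a$ and norm at most $\Lambda$.

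We have $p\Lambda=O(\kappa)$, $Tp^3=\kappa^2T/a$ and $\theta/(pT)\le2/\kappa$. Also $\nu+2s-b=T$ and $(T/a)^s\le e^T$. Hence (2) gives

$$\mathbb EZ_u\le\sum_{T\ge a}(K\kappa)^T\le8^{-n}$$

if $c$ is small. So whp every $Z_u$ is below $1/2$. Fix a graph for which this holds, together with the Fact for $m=a$.

Suppose $|A|\le a$ and $\|\mathrm{cl}(A)\|>\Lambda$. Build the closure one edge at a time, beginning with the edges of $A$. Each step raises the norm by at most one, so some stage $H$ has $\Lambda-1<\|H\|\le\Lambda$. The triangles used so far form a collapsible set $Y$ with $|H|-|Y|\le a$.

Let $x\ge0$ be a unit top eigenvector of $H$, so that $\sum_{ij\in H}x_ix_j\ge\Lambda/3$. Let $u=u(x)$, and mark each edge $ij$ independently with probability $\min(1,\theta u_iu_j)$. If $x_ix_j\le2\sqrt{p/a}$, this probability is at least $\theta x_ix_j/4$. By the Fact, the expected number of marked edges in $H$ is at least

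$$\tfrac\theta4\big(\Lambda/3-C_0\sqrt{ap}\big)=4a .$$

With probability at least $1/2$, there are at least $2a$.

In that event, repeatedly delete from $H$ an unmarked edge that lies in at most one remaining triangle of $Y$, and delete that triangle too. The number of edges minus the number of triangles never increases, and all marked edges survive. The remaining triangles therefore carry a derivation with $T\ge a$ and $s\le a$ whose free edges are all marked. The probability that such a derivation exists is at most $Z_u<1/2$, a contradiction. ∎

**Proof of Theorem 1(b).** Number the vertices. For each $v$, label one edge from $v$ to each component of the graph induced on its earlier neighbors. By induction on $v$, the closure is $E$. This uses at most $n+\sum_vX_v$ labels, where $X_v$ counts the components beyond the first.

Suppose $v$ has $r$ earlier neighbors. The expected number of components with $i\le r/2$ vertices is at most

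$$\binom ri i^{i-2}p^{i-1}e^{-pir/2}\le p^{-1}\big(erp\,e^{-rp/2}\big)^i .$$

Summing when $rp\ge20$, and using $X_v\le r$ otherwise, gives $\mathbb E[X_v\mid r]\le e^{10}re^{-rp/2}$. Since $r$ is binomial, $\mathbb EX_v=O(vp\,e^{-vp^2/3})$. These expectations sum to $O(p^{-3})$, and whp $X_v=0$ for all $v>n_0:=10p^{-2}\ln n$.

Toggling one pair changes $\sum_{v\le n_0}X_v$ by at most one plus twice the number of its common neighbors among the first $n_0$ vertices. By the Efron–Stein inequality, the variance is $O(n_0^2p\log^2n)=o(p^{-6})$. Chebyshev's inequality completes the proof. ∎

**Proof of Corollary 1.** We may assume $a\ge n$. Let $H$ be the closure of the edges that are labeled or have $|q_e|>1/3$. Call an edge *touched* if it is in $H$ or shares a triangle with an edge of $H$. Whp every edge lies in at most $2np^2$ triangles. By Theorem 1(a), only $O(n\sqrt{ap}\cdot np^2)=o(|E|)$ edges are touched.

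Given $y$, clip every coordinate outside $H$ to $[-1/3,1/3]$, and set every untouched coordinate to $q_e$. Triangles inside $H$ are unchanged, and triangles disjoint from $H$ now cost zero. In a triangle with one edge in $H$, each hinge has the form $(w+w'-r)_+$, where $r\ge0$ is fixed and $w,w'$ get clipped. It does not increase, because $\mathrm{clip}(w)+\mathrm{clip}(w')\le(w+w')_+$.

No text cost increases either, and the text cost of an untouched edge strictly decreases unless $y_e=q_e$ already. ∎

### 4.2 Sum-of-squares

The *area* of an edge set $S$ is the least size of a set $Y$ of triangles of $G$ with $\partial Y+S\subseteq A$. A minimizer $Y$ is *independent modulo $A$*, meaning that no nonempty subset has its boundary inside $A$. Area is subadditive, and the generators of $\mathcal D_k(A)$ have area at most one. Hence, for $M\ge1$:

$$\text{if no member of }\mathcal D_k(A)\text{ has area in }(M,2M],\text{ then all have area at most }M.\tag{3}$$

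**Proof of Theorem 2(a).** Increasing the parameters, assume $a\ge n$ and $k=20a$. Put $M=\lceil21a\ln n\rceil$, and take $\Lambda$ and $\delta$ from Lemma 3. Apply (2) with $u\equiv n^{-1/2}$, and note that $\nu+2s=T+b$. For $a\le T\le2M$, the expected number of derivations in $G$ with $T$ triangles, $b$ free edges and norm at most $\Lambda$ is at most

$$(K\delta)^T\beta^{-b},\qquad\text{where }\beta=\frac{pa}{\delta n}\ge\frac1n .$$

Two properties follow whp, and neither refers to $A$.

1. None of these derivations has $T>M$ and $b\le21a$, since in that case $\beta^{-b}\le e^T$.
2. The sum of $\beta^b$ over all these derivations is less than one.

Fix a graph satisfying both properties and Lemma 3, and let $|A|\le a$. Suppose $S\in\mathcal D_k(A)$ has area in $(M,2M]$. A minimizer is collapsible, and its free edges lie in $S\cup A$. This contradicts property 1. By (3), all members of $\mathcal D_k(A)$ have area at most $M$.

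Let $H=\mathrm{cl}_k(A)\setminus A$, and suppose $|H|\ge20a\max(1,1/\beta)$. Take any $B\subseteq H$ of size $20a$. Every $X\subseteq B$ belongs to $\mathcal D_k(A)$. So for some $A_X\subseteq A$, the set $X+A_X$ is the boundary of at most $M$ triangles.

At least $2^{19a}$ of the sets $X$ have the same $A_X$. A Hamming ball of radius $3a$ contains at most $(20e/3)^{3a}<2^{13a}$ subsets of $B$, so two of them satisfy $|X+X'|>3a$. Now $X+X'$ is the boundary of at most $2M$ triangles. A smallest set with this boundary is independent, hence collapsible. It has at least $a$ triangles, and its free edges lie in $B$.

Thus every $B$ contains all free edges of some derivation counted in property 2. A uniformly random $B$ contains $b$ given edges with probability at most $(20a/|H|)^b\le\beta^b$. This contradicts property 2. Therefore

$$|\mathrm{cl}_k(A)|\le21a+20\delta n/p=o(n/p),$$

and Lemma 1(b) applies. ∎

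**Proof of Theorem 2(b).** By Theorem 1(b), some $A_0$ of size $O(p^{-3})$ has closure $E$. Its edges need not be labeled. Put $k=|A_0|+3$.

Induction along the closure gives, for every edge $e$, a set $\varphi(e)\subseteq A_0$ with $\{e\}+\varphi(e)\in\mathcal D_k(A)$. Extend $\varphi$ linearly to edge sets. Substituting one edge at a time shows that $\varphi(S)\in\mathcal D_k(A)$ when $S$ is a triangle or a labeled singleton. The members of $\mathcal D_k(A)$ contained in $A_0$ form a vector space, so the same holds for every $S$ in the span of these sets.

By the theorem of DeMarco, Hamm and Kahn, whp the triangles together with the edges of any spanning tree span all edge sets. So $\varphi(e)$, and with it $\{e\}$, lies in $\mathcal D_k(A)$ for every $e$. Apply Lemma 1(b). ∎

## 5 Random evidence

### 5.1 Below the threshold

Here the constant $4$ in Lemma 2 matters. We first show that the relevant derivations can be chosen with small irregularity.

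**Proof of Theorem 3(a).** Assume $k\ge n$. Put $M=\lceil C_\gamma k\ln n\rceil$ for a large constant $C_\gamma$, and work on the event of Lemma 3. Call a nonempty set $Y$ of at most $2M$ triangles of $G$ *useful* if it is independent modulo $A$ and its number $j$ of unlabeled free edges is at most $k$. Useful sets are collapsible.

Independence modulo $A$ implies that $T$ is at most the number of unlabeled edges of $Y$. Thus $T\le T+s-(b-j)$, or

$$r:=s-b+j\ge0 .$$

Divide $Y$ into *pieces*, the classes of triangles connected through edges of degree exactly two. At most $3\nu$ pieces meet an edge of degree three or more. The boundary of any other piece consists of free edges, one of which must be unlabeled. So there are at most $3\nu+j$ pieces.

Collapse $Y$, using an originally free edge only when no other free edge is available. At those moments, each piece is either intact or entirely removed. The resulting derivation therefore has at most one sink per piece. Its irregularity is

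$$\nu+(s-b)+2b_2\le7\nu+r+j .$$

Fix $T,\nu,r,j$. They determine $s$ and $b=T-\nu-2r+2j$. Choose $\varepsilon$ with $\zeta:=(4+\varepsilon)\gamma<1$. Apply (2) with $u\equiv n^{-1/2}$, and use $\rho n/(pT)=\gamma/(Tp^3)$. The expected number of such derivations of norm at most $\Lambda$, with $b-j$ labeled free edges, is at most

$$\binom bj\rho^{-j}(4+\varepsilon)^TK^{n+\nu+r+j}\,\delta^\nu\gamma^b\,(Tp^3)^{r-j}\;\le\;K^n\zeta^T(K\delta)^{\nu+2r}\,\frac{(Kn/p)^j}{j!}.$$

Here we used $b\le3T$ and $Tp^3\le\delta^2$, and $K$ may depend on $\gamma$. Sum over $\nu,r\ge0$ and $j\le k$. Since $n\le k\le n/p$, the total for a given $T$ is at most

$$\zeta^T\Big(\frac{Kn}{pk}\Big)^k .$$

For large $C_\gamma$, Markov's inequality shows that whp no useful set has more than $M$ triangles. It also shows that whp there are at most $(2Kn/(pk))^k$ useful sets.

By (3), all members of $\mathcal D_k(A)$ have area at most $M$. Let $H=\mathrm{cl}_k(A)\setminus A$, and suppose $|H|\ge k$. Every $k$-subset $X$ of $H$ lies in $\mathcal D_k(A)$, so $X=\partial Y\setminus A$ for some useful $Y$. Hence

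$$\Big(\frac{|H|}k\Big)^k\le\binom{|H|}k\le\Big(\frac{2Kn}{pk}\Big)^k .$$

So in every case $|H|=O(n/p)$. Whp also $|A|=O(n/p)$, and Lemma 1 applies. ∎

### 5.2 Above the threshold

**Proof of Theorem 3(b).** We show that whp $\mathrm{cl}(A)=E$. Choose $\varepsilon>0$ and an integer $m\ge4$ such that $\gamma_1:=\gamma(1-\varepsilon)(1-2/m)>1/4$. Split $V$ into $m$ nearly equal parts. Let $V_2$ be the union of any two parts, let $V_1=V\setminus V_2$, and put $n_1=|V_1|$. It suffices to show that whp the closure contains all edges inside $V_2$.

Generate the labeled graph on $V_1$ as the union of two independent layers. One is $A'\sim G(n_1,\varepsilon\rho p)$, with all its edges labeled. In the other, each pair is present with probability $(1-o(1))p$, and is present and labeled with probability $(1-\varepsilon+o(1))\rho p$. Let $H$ be the closure of the labels within this second layer. Let $L$ be a large constant.

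**Large degrees.** Choose a constant $T$ with $\mathrm{Cat}_T\,\gamma_1^{T+1}\ge2L$, where $\mathrm{Cat}_T$ is the Catalan number. A *witness* at $w\in V_1$ is a labeled path $w=w_0,\dots,w_{T+1}$, the edge $w_0w_{T+1}$, and a triangulation of the resulting polygon, all in the second layer. It shows that $w_0w_{T+1}\in H$. The expected number of witnesses at $w$ is $(1+o(1))\mathrm{Cat}_T\,\gamma_1^{T+1}/p$.

A subgraph of a witness with $i\ge1$ vertices besides $w$ has at most $2i-1$ edges, of which at most $i$ belong to the path. Since $n^ip^{2i-1}\rho^i=\gamma^i/p\to\infty$, the second-moment method shows that the number of witnesses is concentrated.

Consider two distinct witnesses with the same last vertex, whose union has $i$ vertices besides $w$. The union has at least $i$ path edges. It has at least $2i-1$ edges, because a triangulated polygon can be built from any side by adding vertices with two earlier neighbors. Equality in the first bound forces the paths to coincide, and equality in both forces the witnesses to coincide. The expected number of such pairs is therefore $O(\max(p,\rho)/p)=o(1/p)$.

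It follows that whp all but $o(n)$ vertices of $V_1$ have degree at least $L/p$ in $H$. Whp all degrees are at most $2np$. Condition on such a second layer. Each assertion below then fails with probability $n^{-\omega(1)}$.

**Most edges at each vertex.** Fix $v\in V_2$. Write its neighborhood in $V_1$ as a union $R_v=R'\cup R''$ of independent random sets, where $R'$ has density $p/\sqrt L$. Let $W$ be the set of vertices of $V_1$ with no $H$-neighbor in $R'$. Then $\mathbb E|W|\le(e^{-\sqrt L}+o(1))n_1$.

Adding a vertex to $R'$ changes $|W|$ by at most $2np$. The exposure martingale thus has increments at most $2np$ and total conditional variance $O(n^3p^3)=n^{2-\Omega(1)}$. Freedman's inequality gives $|W|\le n_1/100$. Chernoff bounds then give

$$|R_v|\sim n_1p,\qquad|R'|\le2n_1p/\sqrt L,\qquad|R''\cap W|\le n_1p/50 .$$

So the components of $H[R_v]$ that meet $R'$ cover at least $97\%$ of $R_v$.

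Split these components into two groups, each with at least $|R_v|/100$ vertices. The probability that $A'$ has no edge between the groups is $e^{-\Omega(np)}$, with a constant independent of $L$. There are at most $2^{|R'|}$ splits, so for large $L$ all of them are crossed. Hence $(H\cup A')[R_v]$ has a component $Q_v$ containing at least $90\%$ of $R_v$.

Since $\rho np=\gamma/p$, some edge from $v$ to $Q_v$ is labeled. Following paths in $Q_v$, we find that all edges from $v$ to $Q_v$ are in the closure.

**All edges.** Let $v,w\in V_2$ be distinct. The pair $(R_v,Q_v)$ is independent of $R_w$. Chernoff bounds give $|R_v\cap R_w|\sim n_1p^2$ and $|(R_v\setminus Q_v)\cap R_w|\le n_1p^2/5$, and likewise with $v$ and $w$ exchanged. So $Q_v\cap Q_w\ne\emptyset$. If $vw$ is an edge, it therefore belongs to the closure. ∎

## 6 Discussion

On the networks studied here, relaxing TRIANGLE BALANCE costs a polynomial factor in annotation. Little of this cost is due to the hinge loss itself, since sum-of-squares relaxations of very high degree pay nearly as much. Choosing which edges to annotate helps more: it lowers the requirement from about $n/(8p)$ labels to $\Theta(p^{-3})$.

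These bounds concern models with variables on edges and constraints on triangles. They do not assert computational hardness, since a method that assumes two global factions can propagate signs along a spanning tree. Nor do they cover strongly clustered networks or abundant confident text. One gap remains within our setting, namely the factor $\log n$ in the bounds of Theorems 2(a) and 3(a).

## Appendix A: Proof of Lemma 2

We describe a random experiment and bound from below the probability that it outputs each derivation. These probabilities sum to at most one.

Fix a small $\eta>0$. Fix also $s_2$ and, for each vertex $v$, the number $t_v$ of triangles with apex $v$. The number of choices is at most

$$(\xi+1)\binom{T+N}N\le2^\xi(1+\eta)^T(1+1/\eta)^N.\tag{4}$$

Let $s_1=s-s_2$ be the number of free seeds. Define a probability vector $\pi$ and weights $W$ by

$$\pi_v=(1-\eta)t_v/T+\eta u_v^2,\qquad W_{ij}=\sqrt{\pi_i\pi_j}.$$

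**The experiment.** All draws are independent. Unassigned probability, and any outcome that is not a derivation, counts as failure.

1. Draw $s_1$ ordered pairs, choosing $(i,j)$ with probability $u_iu_jW_{ij}$. These probabilities sum to at most one by Cauchy–Schwarz. Draw $s_2$ more pairs with probabilities $W_{ij}^2$. The resulting unordered pairs are the edges of round zero.
2. At each vertex $v$, lay out $2t_v$ slots and choose a uniformly random perfect matching of them.
3. For each pair $e=ij$, draw nonnegative integers $(\mu_{e,i},\mu_{e,j})$, and call their sum $\mu_e$. The values $(1,0)$ and $(0,1)$ each have probability $(1-\eta)/2$. Every other value has probability $\eta2^{-\mu_e-2}$.
4. In each round, take the new edges in lexicographic order. An edge $e$ occupies the next $\mu_{e,v}$ vacant slots at each endpoint $v$. When two matched slots at $v$ become occupied by $iv$ and $jv$, create the triangle with apex $v$ and child $ij$. This child is an edge of the next round.

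**The probability of a derivation.** Given $D$, let $\mu_{e,v}$ be the number of triangles with apex $v$ in which $e$ is a parent. The derivation determines the round of each edge, and hence its slots. Each assignment of these triangles to those slots gives a different system of matchings, because two triangles cannot share both parents. Therefore

$$\Pr(D)\ge s_1!\,s_2!\,2^s\prod_{\text{free seeds }ij}u_iu_jW_{ij}\prod_{\text{other seeds }e}W_e^2\;\cdot\;\frac{\prod_{e=ij}\Pr(\mu_{e,i},\mu_{e,j})\,\mu_{e,i}!\,\mu_{e,j}!}{\prod_v(2t_v-1)!!}.$$

Write $\nu_e=(\deg e-2)_+$, so that $\nu_e\le\mu_e$. The edges with $\mu_e\ne1$ are the non-free seeds, the sinks, and the children of degree at least three. There are at most $\xi$ of them, and their values $\mu_e$ sum to at most $2\xi$. Since $\mu_{e,i}!\,\mu_{e,j}!\ge2^{-\mu_e}\mu_e!$, the numerator of the fraction is at least

$$\Big(\frac{1-\eta}2\Big)^{T+s}\Big(\frac\eta{64}\Big)^{\xi}\prod_e\nu_e!\,.$$

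For the denominator, Stirling's formula gives $(2t-1)!!\le2(2t/e)^t$, and we have $t_v\le T\pi_v/(1-\eta)$. A triangle with apex $v$, parents $f,g$ and child $h$ satisfies $\pi_v=W_fW_g/W_h$. Hence

$$\prod_v(2t_v-1)!!\le2^N\Big(\frac{2T}{e(1-\eta)}\Big)^T\prod_{\text{seeds }f}W_f^{\deg f}\prod_{\text{children }f}W_f^{\deg f-2}.$$

**Comparing weight and probability.** Divide $\prod_{ij\text{ free}}u_iu_j$ by the lower bound for $\Pr(D)$. The weights of each free seed cancel. A sink $ij$ contributes $u_iu_j/W_{ij}\le1/\eta$. Every other edge $f$ contributes $W_f^{\nu_f}/\nu_f!$.

Since $\sqrt\pi$ is a unit vector, the weights $W_f$ of the edges of $D$ sum to at most $\Lambda$. The multinomial theorem then gives $\prod_fW_f^{\nu_f}/\nu_f!\le\Lambda^\nu/\nu!$. Using $s\le2T$, we obtain

$$\frac{\prod_{ij\text{ free}}u_iu_j}{\Pr(D)}\le2^N\Big(\frac{64}\eta\Big)^{\xi}\eta^{-b_2}\Big(\frac{4T}{e(1-\eta)^4}\Big)^T\frac{\Lambda^\nu}{s_1!\,s_2!\,\nu!}.$$

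Now use $1/s_1!\le e^TT^{-s_1}$, and $1/m!\le e^{\eta T}(\eta T)^{-m}$ for $m=s_2$ and $m=\nu$. As $T-s-\nu=s-b$, the ratio is at most

$$2^N\Big(\frac{64}{\eta^2}\Big)^{\xi}\Big(\frac{4e^{2\eta}}{(1-\eta)^4}\Big)^T\Lambda^\nu T^{s-b}.$$

Since $\sum_D\Pr(D)\le1$, this also bounds the total weight of the derivations with the chosen $s_2$ and $(t_v)$. Multiply by (4) and by $p^{T+s}=p^{\nu+3s-b}$, and take $\eta$ small in terms of $\varepsilon$. This gives (2). ∎
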